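# THE POWER OF UPPER BOUNDS IN DETERMINISTIC BRANCH-AND-BOUND ALGORITHMS WHEN BACKTRACKING IS COUNTED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a binary branch-and-bound tree, without dominance test, in which n nodes have lower bounds not exceeding the optimal value. If the optimal value is given, depth-first search solves the problem with O(n) moves along arcs. We determine, up to a lower-order factor, how many moves a deterministic algorithm needs otherwise. Let b = n for real lower bounds, and let b = min(n, log C) for integer lower bounds with an initial upper bound leaving C possible optimal values. In the worst case Ω(n log b) moves are necessary, even with unlimited memory, and O(n log b (log log b)⁴) moves suffice. For the search problem of Karp, Saks and Wigderson, this gives a superlinear deterministic lower bound with no memory restriction, and shows that the deterministic number of moves is n(log n)^{1+o(1)}. For integer bounds, the factor log C paid by binary search on the objective value is reduced to (log log C)^{1+o(1)}, using little memory.

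## 1. Introduction

A branch-and-bound algorithm discards a partial problem when its lower bound exceeds a known upper bound on the optimal value. It is natural to ask how much a good upper bound is worth. Ibaraki [9] studied this question with efficiency measured by the number of decomposed partial problems. When all optimal solutions are sought by best-bound search, that number does not depend on the upper bounding function at all [9, Theorem 5.2]. He closed by suggesting a corresponding theory for memory size.

Best-bound search achieves this independence by jumping between distant nodes. For an algorithm that keeps one current partial problem and modifies it by branching and backtracking, a jump costs its length. Such an algorithm can run in linear time if it knows the optimal value. Otherwise it must balance long jumps against work on nodes that later prove irrelevant.

Karp, Saks and Wigderson [10] formalized this as the problem of finding the n-th smallest key of a heap by walking along its arcs. They gave a deterministic algorithm with n·exp(O(√log n)) moves. Borst, Dadush, Huiberts and Kashaev [3] gave a randomized algorithm with O(n log³ n) expected moves. Both use polylogarithmic memory. The latter paper also proves a lower bound for small memory, and asks whether any superlinear bound holds when memory is unrestricted. If jumps are free, linear time is possible [5].

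For integer bounds in a range of size C, binary search on the threshold of iterative deepening [11] takes O(n log C) moves, as shown by Helmert, Lattimore, Lelis, Orseau and Sturtevant [8].

We treat both cases for deterministic algorithms. Section 3 proves the lower bound Ω(n log b), which answers the question of [3] in the deterministic case. Sections 4 and 5 give an algorithm for real bounds with O(n log n (log log n)⁴) moves, using memory polynomial in n. Section 6 reduces an instance with integer bounds to a heap with only O(log C) relevant nodes. The resulting factor is exponentially smaller than that of binary search, and is nearly optimal by Section 3.

Several known techniques are used: repeated halving of a family of sorted lists [6], the binary block decompositions of [2, 4], preferred and longest paths in trees [1, 13], and multiplicative weights with experts that may abstain [7, 12].

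## 2. Branch-and-Bound Algorithm with One Current Node

We follow the notation of [9]. The branching structure ℬ is a finite tree with root P₀, in which every node other than a leaf has two sons. The lower bounding function g takes real values or ∞, and does not decrease from father to son. Leaves are solved problems, so the optimal value f(P₀) is the least value of g at a leaf. We assume that it is finite. No dominance test is used. Put

(2.1) n = the number of nodes P with g(P) ≤ f(P₀).

An algorithm starts at P₀. A *move* takes it to the father or a son of its current node. On arrival it learns the value of g and whether the node is a leaf. It must halt and report f(P₀). Algorithms are deterministic, and only moves are counted. The least value seen at a leaf is denoted by z. If f(P₀) is given, depth-first search finds all optimal leaves within 4n moves.

An instance has *gap* C if all finite values of g are integers and the algorithm is given an upper bound u(P₀) ≥ f(P₀) with u(P₀) − g(P₀) + 1 = C. We normalize g(P₀) = 1 and u(P₀) = C. We write C = ∞ when g is real and no upper bound is given.

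Let W(n, C) be the least worst-case number of moves over instances of gap C with at most n nodes counted in (2.1). Logarithms are to base 2, and

φ(x) = log x · (log log x)⁴ for x ≥ 4, φ(x) = 1 for x < 4.

We also use the setting of [10]. A *heap* is an infinite complete binary tree with distinct keys that increase from father to son. The current node is *decomposed* by visiting its two sons and returning, in four moves. The root and the sons of decomposed nodes are *generated*. A generated node not yet decomposed is *active*.

## 3. Power of an Exact Upper Bound

We begin with the negative result. An adversary keeps open the possibility that all recent work was done above the optimal value. The algorithm can exclude this only by visiting a distant node, and the adversary imposes this choice at many distances simultaneously.

**Theorem 3.1.** Let b = min(n, log C) ≥ 512. Then

W(n, C) ≥ (n/8)(⌊(log b)/3⌋ − 2).

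**Proof.** Put L = ⌊(log b)/3⌋ − 2, m = ⌊n/(16·4^L)⌋ and d_j = 4^j m. Since 8^{L+2} ≤ b, we have m ≥ 1, n ≤ 32·4^L m and log C ≥ L4^L + 2.

The adversary builds the tree while the algorithm runs. Each node is an infeasible leaf (g = ∞), an inner node, or a *tip*, which is an unvisited node about which nothing has been decided. An inner node is either *kept* or *rejected*. The adversary maintains an interval of integers called the *window*, initially [1, 2^{L4^L+2}], and the following invariant.

(3.1) Kept nodes have values at most the minimum of the window. Rejected nodes have values above its maximum. All ancestors of a tip are kept.

Every new inner node is kept, and its value is the current minimum of the window.

*Devices.* A device of level 0 consists of one tip. When visited, this tip becomes an inner node whose sons are an infeasible leaf and the new tip of the device.

To *plant* a device of level j ≥ 1 at a tip, make that tip an inner node and attach two paths of d_j arcs, called *arms*. Each intermediate node of an arm gets an infeasible leaf as its other son. At the end of each arm, plant a device of level j − 1, called a *side*. The number h_j of inner nodes so created satisfies h₀ = 0 and h_j ≤ 2d_j + 2h_{j−1}. Hence h_j ≤ 4d_j. Initially a device of level L is planted at P₀.

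A *run* of a device begins when the algorithm, coming from the top node of the device, reaches the end of an arm. It ends when the algorithm returns to that top node. At the beginning of a run, before any node is created, the lower half of the window is reserved and the upper half becomes the window.

If the visited side gains 4d_j kept nodes during a run, the device *retracts* as follows.

1. These 4d_j nodes are rejected, the run ends, and its reserved half becomes the window.
2. One tip of the other side is chosen. All remaining tips of both sides become infeasible leaves, and both sides cease to operate.
3. The device is planted anew at the chosen tip.

After each move, devices of lower level act first. A retraction does not increase the number of kept nodes, since h_j ≤ 4d_j. Thus the count in any device rises by at most one per move.

Runs in progress are nested. Every node created during a run therefore has a value above the half reserved for that run, while older kept nodes have values at most its minimum. This preserves (3.1).

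*Cost of a device.* We claim the following for any device in operation.

(3.2) If a device of level j has created k nodes that are now kept, at least (j/4)(k − h_j) moves have been made inside it.

This is trivial for j = 0. For j ≥ 1, consider one planting of the device, up to the present or to just before it retracts. Suppose that it has had r runs, and that its sides together contain 2h_{j−1} + y kept nodes. Then y ≤ 4d_j r, so at least rd_j ≥ y/4 moves were made on the arms. By induction, at least (j − 1)y/4 moves were made in the sides. The total is at least jy/4.

A planting that retracts leaves h_j + y − 4d_j ≤ y kept nodes, and the present planting has h_j + y. Summing over the plantings gives (3.2).

*End of the play.* Stop when the algorithm halts, when it has made at least Ln/8 moves, or when n − 1 nodes are kept. Each run is preceded by at least 4m moves of its own on an arm. So there have been at most L4^L + 1 runs, and the window still contains two integers.

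Make one tip a leaf whose value is either of the two least integers of the window, and make all other tips infeasible. By (3.1), both choices give instances of gap C with at most n nodes counted in (2.1). Their optimal values differ, so a correct algorithm has not halted.

If n − 1 nodes are kept, then (3.2) and h_L ≤ n/4 give at least (L/4)(3n/4 − 1) ≥ Ln/8 moves. The bound therefore holds in both remaining cases. □

**Corollary 3.2.** Every deterministic algorithm that finds the n-th smallest key of a heap makes Ω(n log n) moves in the worst case, whatever its memory.

**Proof.** Use the same adversary with b = n. Replace infeasible leaves by subtrees with very large distinct keys. Add to each inner value a number in (0, 1/2) that increases with the order of creation. Let w be the minimum of the final window. Fewer than n nodes are kept, so the subtree at a tip can be filled with keys from (w + 1/2, w + 1) in two ways that give different answers. □

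## 4. Distribution of Effort along a Line

The algorithm of Section 5 divides its effort into units called *tokens*. This section shows how to distribute tokens among the subtrees hanging from one path. Few tokens should go to irrelevant subtrees, and consecutive tokens should usually go to nearby ones.

A *receiver* has a key, possibly ∞, which may increase arbitrarily between tokens but never decreases. Finite keys within a group of receivers are distinct. The key of the group is the least key in it, and tokens arrive only while this is finite.

Fix a finite key θ, unknown to the procedures. A group *misdirects* a token if it hands the token to a receiver of key greater than θ while its own key is at most θ.

A *distributor of size S* serves a row of 2^κ receivers, where κ ≥ 1 and 2^κ divides S. It has counters t₀, …, t_{κ−1}, initially 1. Its program pauses after handing over a token and resumes when the next one arrives.

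**SWEEP(A, λ, k).** Take the receivers in A from left to right. Hand tokens to each as long as its key is at most λ and it has received fewer than t_k S/2^k tokens in this sweep. Stop at the end of A, or after t_k S tokens in all. If at least t_k S/2 tokens were handed over, call the sweep *full* and increase t_k by one.

**RAISE(λ).** Let R always denote the current set of receivers with key at most λ.

- R1 (Begin a round): If R is empty, return. Otherwise put k = ⌈log |R|⌉.
- R2 (Try): Execute SWEEP(R, λ, ⌊k/2⌋).
- R3 (Halve): While k ≥ 1 and |R| > 2^{k−1}, let A be the 2^{k−1} receivers of least key, let μ be their largest key, and execute RAISE(μ) followed by SWEEP(A, λ, k − 1). Then go to R1.

The distributor executes RAISE with a formal λ above all finite keys and below ∞.

**Lemma 4.1.** At any time, let t = Σ t_k. The distributor has misdirected at most 4tS tokens and has begun O(t log 2κ) sweeps.

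**Proof.** Consider the initial period in which the key of the group is at most θ. Calls with λ < θ misdirect nothing, and neither do rounds with k = 0. A call with λ ≥ θ cannot return in this period, so these calls form one nested chain. After a round with k ≥ 1, both the next round and any nested call have smaller k. The chain thus contains at most one round for each k ≥ 1.

In such a round, R2 misdirects at most t_{⌊k/2⌋}S tokens. A sweep in R3 follows the return of RAISE(μ), so μ < θ. Hence a receiver that once gets a misdirected token is absent from the later R3 sweeps of this period. The R3 sweeps of the round therefore misdirect at most 2^k · t_{k−1}S/2^{k−1} tokens. Summing over k gives 4tS.

For the second assertion, let F < t be the number of completed full sweeps. If the sweep in R2 is not full, fewer than 2^{⌊k/2⌋−1} receivers remain in R. Then R3 does nothing, and either the call returns or k is at least halved. So each call has O(log 2κ) such sweeps.

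If a sweep in R3 is not full, more than half of A has left R. This happens at most twice in a round, and only in a round whose R2 sweep was full. The same bound of two covers an unfinished iteration together with the earlier nonfull ones. Thus at most 3F iterations of R3 have begun, and there have been at most 3F + 1 calls. □

A *line of capacity* N = 2^J, where J ≥ 3, is a row of at most N receivers called *positions*. New positions may be appended between tokens. We require that the key of the line never decrease.

A *block of level j* is an interval {s2^j + 1, …, (s + 1)2^j} all of whose positions exist. For j ≥ 1, let κ(j) be the largest power of two dividing j. Each block of level j has a distributor of size 2^j, whose receivers are its sub-blocks of level j − κ(j). This distributor keeps its state throughout.

Put ℓ = log J. Two properties of κ will be used.

(4.1) The chain j, j − κ(j), … reaches 0 in O(ℓ) steps. Each integer lies in O(ℓ) of the intervals (j − κ(j), j] with j ≤ J.

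Indeed, each step deletes one binary digit 1, and intervals with the same κ are disjoint.

Every block also has a *batch counter* t, initially 1. When a token arrives at the line and no batch is in progress, we choose the maximal block of least key. If its size is S, it receives a *batch* consisting of the next tS tokens, after which t is increased by one. The batch is abandoned if the block ceases to be maximal or its key becomes ∞.

**Lemma 4.2.** Suppose that x_i tokens have reached position i. Let q_i ≥ 0 satisfy Σ q_i ≤ 1, with q_i > 0 whenever x_i > 0. Put

Y = Σ x_i log(4/q_i), X = NJℓ + √(ℓ³NY).

Then the line has misdirected O(X) tokens. The sum of |i − i′| over the positions i, i′ of consecutive tokens is O(ℓX).

**Proof.** For each counter a, of either kind, let t_a be its value and S_a the size of its block. Put X₀ = Σ t_a S_a. We first prove the two assertions with X₀ in place of X.

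*Misdirection.* While the key of the line is at most θ, a block whose key exceeds θ is not chosen again. So each block receives misdirected tokens in at most one batch. Together with Lemma 4.1, this gives at most 4X₀ misdirected tokens.

*Distance.* Every position of a maximal block of size S is within 2S of the current end of the line, and a block has at most t batches. So changes of batch contribute O(X₀ + N).

Two consecutive tokens of one batch that reach different positions separate at some distributor. Since a sweep proceeds from left to right, these separations contribute O(S) per sweep of a distributor of size S. By Lemma 4.1 they contribute O(ℓX₀) in all.

*The bound X₀ = O(X).* Say that a counter has *type* (j, k) if it is t_k in a block of level j. A batch counter has type (j, 0). By (4.1), each value of j − k belongs to O(ℓ) types. Hence Σ S_a = O(NJℓ).

Let y_a be the number of tokens in the full sweeps or completed batches of counter a. Then y_a ≥ S_a(t_a − 1)²/4, so

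(4.2) X₀ ≤ Σ S_a + 2 Σ √(y_a S_a).

For a block B write q(B) = Σ_{i∈B} q_i. To a counter of type (j, k) in B with y_a > 0, assign

w_a = 1 + k + log(1/q(B)).

In a full sweep with parameter k, no receiver gets more than a fraction 2^{1−k} of the tokens. The distribution of tokens among the receivers therefore has entropy at least k − 1. By Gibbs' inequality, the average of log(q(B)/q(B′)) is at least k − 1, where B′ is the receiving sub-block. So the average of log(4/q_i) over the sweep is at least w_a. The same is immediate for a batch. Each token belongs to one batch and O(ℓ) sweeps, and hence

(4.3) Σ y_a w_a = O(ℓY).

Now fix a type (j, k) and put γ = J − j. At most 2^{γ/2} blocks of level j have q(B) > 2^{−γ/2}. The counters of this type thus contribute to Σ S_a/w_a at most a constant times

N2^{−γ/2}/(1 + k) + N/(1 + k + γ/2) = O(N/(1 + k + γ)).

Since k + γ = J − (j − k), summing over types gives

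(4.4) Σ S_a/w_a = O(Nℓ · (1 + 1/2 + … + 1/(J + 1))) = O(Nℓ²).

Apply the Cauchy–Schwarz inequality to (4.2), using (4.3) and (4.4). □

## 5. Power of Upper Bounds under Real Lower Bounds

We now cover the generated part of a heap by paths and give each path a line.

Let η(P) be the number of nodes on a longest downward path from P in the generated tree. The *rank* of P is ⌊log η(P)⌋. Every decomposed node has a *preferred son*, initially the left one. The preference changes only when the other son attains a strictly larger rank.

A *spine* is a maximal path of preferred arcs. It runs from its *head*, which is the root or a nonpreferred son, to an active node. Its rank is that of its head.

A spine of rank r has a *manager*. This consists of a line of capacity N = 2^{r+3}, a buffer of tokens, and a counter t, initially 1. The line of a new manager has one *entry* for each node P of the spine, in order. We call P the *site* of the entry.

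- If P is active, the *target* of the entry is P, and the entry is open.
- Otherwise the target is the nonpreferred son of P. The entry is open while this son has rank less than r, and is closed from then on.

The key of an open entry is the least key of an active node in the subtree of its target. A closed entry has key ∞.

After each decomposition, the ranks and spines are recomputed and the managers are updated.

- U1 (Replace): Dismiss each manager whose head has changed rank or is no longer a head. Its buffered tokens are lost. Give a new manager to each spine that has none.
- U2 (Reroute): Suppose that the spine of a surviving manager has changed. Let P be the last node common to the old and new spines, and let a be the rank of its preferred son. Close the entries of the old spine from P onward. Append 2^a blank positions of key ∞, followed by entries for the new spine from P onward. If this would exceed the capacity, dismiss the manager and create a new one instead.

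A decomposition raises each rank by at most one. We therefore have the following.

(5.1) Just before a rerouting at P, either P was active and a = 0, or both sons of P had rank a − 1 < r.

Tokens travel by the following rules, in which c is an integer chosen later.

- S1 (Dispatch): When a token is sent to a head P, find the active node Q of least key in its subtree. Take the lowest node on the path from P to Q that has the same rank as P. Put the token in the buffer of the spine containing that node.
- S2 (Release): When a buffer holds tN tokens, feed them one at a time to its line, and increase t by one. Walk to the site of each receiving entry and carry out S3, with all its consequences, before taking the next token. At the end, or on dismissal, walk back to the starting point.
- S3 (Deliver): If the site is active, it absorbs the token, and it is decomposed on absorbing c tokens. Otherwise send the token to the target of the entry.

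The spine chosen in S1 lies in the subtree of P and has the same rank as P. The node Q lies under the target of one of its open entries, so the key of its line is the key of Q. In particular, the managers visited by a token have strictly decreasing ranks.

**Lemma 5.1.** Suppose that E nodes have been generated.

(i) Every line satisfies the requirements of Section 4. The sites of its positions i and i′ are at distance at most |i − i′|.

(ii) The capacities of all managers ever created sum to O(E).

(iii) Numbers q_i as in Lemma 4.2 can be chosen for every line so that, for each token, the sum of log(4/q_i) over the entries it has reached is O(log 2E).

**Proof.** (i) Open entries of one line have disjoint target subtrees, and the entry at the active end is open. By (5.1), just before a rerouting at P, every active node under P was under the target of an open entry. So the key of the line cannot decrease. Also by (5.1), the end of the old spine is within distance 2^a of P. The blank positions cover this distance.

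(ii) For a decomposed node P, let η₀(P) be the smaller of the final values of η at its two sons. Partition the final generated tree into paths by always continuing to a son of larger η. The path beginning at the other son of P has η₀(P) nodes. Hence Σ η₀(P) ≤ E.

A given node begins a period as a head of a given rank r at most once. If it is a son of P, then 2^r ≤ η₀(P). Summing over r, and including the root, the managers created initially or in U1 have total capacity O(E).

A rerouting at P with a given a also occurs at most once, and 2^a ≤ 2η₀(P). It asks for at most 3·2^a new positions. So O(E) positions are requested in all. A new line is less than one quarter full. The capacity of a manager created in U2 is therefore at most 4/3 of the number of positions requested from its predecessor.

(iii) Let s(P) be the final size of the generated subtree of P. Fix a manager with head V, rank r and capacity N. For each entry i that was ever open, let V_i be its target and a_i the largest rank of V_i while the entry was open. Put

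q_i = (s(V_i)/s(V)) · 2^{a_i}/(2N),

and put q_i = 0 at the other positions.

Fix a generated node Q, and consider the entries with q_i > 0 and Q under V_i. They are open at disjoint times. If one of them closes because its target attains rank r, then (5.1) forbids any later rerouting at or above its site, so it is the last of them. Each of the others is closed by a separate rerouting, which appends at least 2^{a_i} blanks. Thus Σ 2^{a_i} ≤ N + 2^r ≤ 2N over these entries. Summing over Q gives Σ q_i ≤ 1.

Finally,

log(4/q_i) = log(s(V)/s(V_i)) + (r − a_i) + 6.

The next manager visited by the token has its head under V_i and has rank at most a_i. The first two terms therefore telescope along the route of the token, and the route contains O(log 2E) managers. □

**Theorem 5.2.** Given ν, a deterministic algorithm that only compares keys reaches, in O(νφ(ν)) moves, a state in which at least ν decomposed nodes have smaller keys than all active nodes. It decomposes at most 2ν nodes and uses memory polynomial in ν. In particular it finds the ν-th smallest key of a heap.

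**Proof.** We may assume ν ≥ 4. Put L = log ν, ℓ = log L and c = ⌈KLℓ³⌉, where K is a large constant. Send tokens to the root one at a time, until the required state is reached or 2cν tokens have been sent. At most 2ν nodes are decomposed, so E ≤ 4ν + 1.

Let Z be the sum of X + tN over all managers, where X is as in Lemma 4.2 and t is the counter of the buffer. Lemma 5.1 gives Σ N = O(ν) and Σ Y = O(cνL). A buffer with counter t has received at least N(t − 1)²/2 tokens, and each token enters O(L) buffers. The Cauchy–Schwarz inequality now gives

(5.2) Z = O(νLℓ + √(ℓ³ · ν · cνL)) = O(cν/√K),

with constants independent of K.

Let θ be the ν-th smallest key, and suppose that the required state is not reached. Then 2cν tokens were sent, each at a time when the least active key was at most θ. At most cν of them were absorbed by nodes of key at most θ. At most Σ tN were lost or remain in buffers.

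Consider a token absorbed by a node of key greater than θ. Along its route, the key of the object holding it passed from at most θ to more than θ. This cannot happen in S1. So either a line misdirected the token, or the token was in a buffer when the key of the corresponding line first exceeded θ. The former applies to O(Σ X) tokens by Lemma 4.2, and the latter to at most Σ tN tokens.

Altogether 2cν ≤ cν + O(Z). This contradicts (5.2) when K is large, so the required state is reached.

It remains to count moves. All sites visited in a release by a manager of rank r are within distance 2^{r+2} < N of the starting point. Reaching the first site and returning from the last thus cost O(N) per release. By Lemmas 4.2 and 5.1(i), the moves between sites cost O(ℓX) per manager. Decompositions cost at most 8ν moves. The total is O(ℓZ + ν) = O(νLℓ⁴). □

The algorithm is deterministic, and every finite execution is consistent with some fixed heap. Theorem 5.2 therefore remains valid if the keys of the sons are chosen only when their father is decomposed.

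**Corollary 5.3.** W(n, ∞) = O(nφ(n)), by an algorithm that is not given n.

**Proof.** Attach imaginary descendants of value ∞ to the leaves of ℬ, and break ties in g by order of generation. Apply Theorem 5.2 with ν = 4, 8, 16, …, stopping when every active node has value greater than z. At that point z = f(P₀).

If ν > n, some node of value greater than f(P₀) precedes all active nodes. All optimal leaves have then been visited, so the stopping condition holds. The costs form a geometric series. □

## 6. Power of Upper Bounds under Integer Lower Bounds

Binary search spends up to order n moves on each bit of the optimal value. We instead make local tests of about n/log C moves each, choosing their thresholds from one common system of weights. Only O(log C) tests turn out to be relevant, and Theorem 5.2 organizes the travel between them.

**Theorem 6.1.** For finite C, let b = min(n, log C). Then W(n, C) = O(nφ(b)). The algorithm is not given n. Besides its current node it stores O(d log C) + (log C)^{O(1)} bits, where d is the depth of ℬ.

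**Proof.** We may assume that C ≥ 16 and that P₀ is not a leaf. Values above C are treated as ∞.

First run the algorithm of Corollary 5.3 up to the first ν exceeding log C. This solves the instance within the stated bound if n ≤ log C. Otherwise it costs O(log C · φ(log C)), which is also within the bound. So assume n > log C. We describe a trial with an integer parameter m, and write θ = f(P₀).

*Jobs.* Consider the depth-first tour of the whole of ℬ, which traverses each arc twice. The *value* of a step of this tour is the value of g at the upper end of its arc. For a segment I of the tour, its *τ-part* consists of its steps of value at most τ. Its *top* is the highest node it touches, which is the lowest common ancestor of its two endpoints.

The τ-part of I is a segment of the tour of the tree pruned at threshold τ. If nonempty, it is therefore a connected walk, and it passes through the top of I. Given the addresses of the endpoints of I, the algorithm can follow this walk from the top in either direction.

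A *job* is a pair (I, τ) whose τ-part has fewer than 2m steps, all of which have already been walked. It is *fresh* if it is the initial job (the whole tour, 0) or is created by a long test below. Every fresh job will have a τ-part of at most m steps.

Give each of 1, …, C an initial weight 1. To *test* a job with τ < C, choose a weighted median μ of (τ, C]. Thus each of (τ, μ] and [μ, C] carries at least half of the weight of (τ, C]. Starting at the top, follow the μ-part of I forward and then backward, until all of it or 2m consecutive steps of it have been covered.

- T1 (Short test): The μ-part has fewer than 2m steps. The job has the single successor (I, μ). Multiply the weights in (τ, μ] by 31/32 and those in (μ, C] by 33/32.
- T2 (Long test): Otherwise, cut the segment spanned by the 2m covered steps into two segments containing m of them each. These become jobs with threshold μ. Cut each of the at most two remaining portions of I into at most two segments whose τ-parts have at most m steps. These become jobs with threshold τ. Multiply the weights in (τ, μ) by 3/2 and those in [μ, C] by 1/2.

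By the choice of μ, the total weight never increases. A test costs O(m) moves and gives at most six successors, whose segments partition I. We make every cut at a point of the covered walk or of the τ-part of I. The top of each successor is then within distance 2m of the top of I.

*Number of relevant tests.* Whatever the order of testing, we claim that

(6.1) the number of tests of jobs with τ < θ is at most K′(n/m + log C)

for an absolute constant K′. Among these tests, let

- s be the number of long tests with μ ≤ θ, and s′ the number with μ > θ;
- e be the number of short tests with μ < θ, and e′ the number with μ ≥ θ.

Every job arises from a fresh job (I, τ₀) by a chain of short tests. A long test on it covers at least m steps of value greater than τ₀. Afterwards, each of these steps always belongs to a job whose threshold is at least its value, so it is never counted in this way again. The whole tour has at most 4n steps of value at most θ. Hence s ≤ 4n/m.

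A chain contains at most one test counted by e′. Such a chain starts at the initial job or at a successor of a test counted by s or s′. Hence e′ ≤ 1 + 6(s + s′).

Tests of jobs with τ ≥ θ leave the weight of θ unchanged. This weight is at most C, so

2^{−s} (3/2)^{s′} (33/32)^e (31/32)^{1+6s+6s′} ≤ C.

Since (3/2)(31/32)⁶ > 1.2, we obtain s′ + e = O(s + log C). This proves (6.1).

*The heap of jobs.* Regard the initial job as the root of a heap, and give the job (I, τ) the key τ. Decomposing a job means testing it. Below it we place a complete binary tree of depth three. The six intermediate nodes have key τ, and the eight bottom nodes are the successors, padded with void nodes of key C. Every node of key C has two void sons and requires no test. Ties are broken by order of generation.

A job is located at the top of its segment, and every other heap node at the location of its father. A move or a decomposition in this heap thus costs O(m) moves in ℬ.

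Apply Theorem 5.2 to this heap with ν = ⌊14K′ log C⌋ + 1. The trial costs O(m log C · φ(log C)) moves. Declare it successful if all active heap nodes then have key at least z. The untested jobs partition the tour, so in that case every step of value at most z has been walked. Hence z = θ.

Suppose that m ≥ n/log C. By (6.1), fewer than ν decomposed heap nodes have key below θ. At the end of the trial all active keys are therefore at least θ. Every step of value at most θ has been walked, so z = θ and the trial succeeds. Trying m = 1, 2, 4, … costs O(nφ(log C)) moves in all.

A trial stores O(log C) jobs, each with two addresses of O(d) bits. The weights are constant on O(log C) intervals and have O(log C) bits each. The remaining data are of size polynomial in ν. □

Table 1 collects the results.

**Table 1.** Worst-case number of moves divided by n. Bounds are deterministic unless marked otherwise.

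| Information given | Earlier upper bounds | Lower bound (3.1) | Upper bound (5.3, 6.1) |
|---|---|---|---|
| Real g, no upper bound | exp(O(√log n)) [10]; O(log³ n), randomized [3] | Ω(log n) | O(log n (log log n)⁴) |
| Integer g, gap C ≤ 2ⁿ | O(log C) [8], and those above | Ω(log log C) | O(log log C (log log log C)⁴) |

## 7. Further Comments

The algorithms above visit all optimal leaves, and any algorithm that does so must visit all n nodes counted in (2.1). They are therefore within a factor O(φ(b)) of every such algorithm on every instance. Tightening g cannot increase n or the gap. So for these algorithms the anomaly studied in [9], in which a tighter bounding function causes more work, is limited to the same factor.

We have not determined whether any power of log log b is needed in the upper bound. Theorem 3.1 uses an adversary that reacts to the moves, and it gives no lower bound for randomized algorithms on a fixed instance. For real bounds our algorithm uses much more memory than those of [3, 10], and we do not know whether its number of moves can be attained with polylogarithmic memory.
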